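\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title[Almost periodic orbits under a Lipschitz bound]{Periodic and almost periodic orbits under a prescribed Lipschitz bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study orbits of a Lipschitz self-map of the $d$-dimensional cube.
We show that a perturbation of size $1/K$, with an arbitrarily small increase of the Lipschitz constant, turns any given orbit into an eventually periodic orbit with $O(K^d)$ points, and that this order is optimal.
We then prove that, for every $\gamma>1$, almost every orbit of a generic $\gamma$-Lipschitz map tends to an almost periodic orbit.
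\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the approximation of orbits of a Lipschitz map by periodic and almost periodic ones.
Nakayama and Yoneda \cite{NY} approximated every such orbit by eventually periodic sequences.
We show that these sequences can be chosen to be true orbits of maps with almost the same Lipschitz constant, at no cost in the order of the period.
We also show that, generically, the approximation is uniform in time.

The setting is the following.
Let $d\in\Z_{\ge1}$, $Q:=[-1,1]^d$ and $\gamma>1$.
We write $|\cdot|$ for the Euclidean norm and $\Lip f$ for the Lipschitz constant of $f$, and put
\[
\mathcal L_\gamma:=\{\Phi:Q\to Q\ :\ \Lip\Phi\le\gamma\}.
\]
This is a complete metric space under the supremum norm $\|\cdot\|_\infty$.
A map $\Phi\in\mathcal L_\gamma$ and a point $y(0)\in Q$ determine the orbit
\[
y(t+1)=\Phi(y(t))\qquad(t\in\Z_{\ge0}).
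\]
By rounding $y$ to a grid of $(K+1)^d$ points, \cite[Theorem 1]{NY} produces an eventually periodic sequence whose distance from $y(t)$ is at most
\begin{equation}\label{old}
(1+2\gamma+\dots+2\gamma^t)\frac{\sqrt d}{K}
\end{equation}
(see \cite{NY2} for a realization by recurrent neural networks).
The rounding errors are as large as the mesh. Hence, for the rule that generates this sequence, one obtains only the Lipschitz bound $\gamma+(1+\gamma)\sqrt d$, however large $K$ is.
The usual $C^0$ closing argument, which cuts the orbit at its first near return, gives $\gamma+1$.
Our first theorem removes this loss.

\begin{theorem}\label{T1}
For every $\gamma'>\gamma$ there is $C=C(d,\gamma,\gamma')$ with the following property.
For all $\Phi\in\mathcal L_\gamma$, $y(0)\in Q$ and $K\in\Z_{\ge1}$, there is a $C^\infty$ map $\Phi_K\in\mathcal L_{\gamma'}$ with $\|\Phi_K-\Phi\|_\infty\le1/K$ whose orbit $y_K^*(t):=\Phi_K^t(y(0))$ has a period $L_K$ from a time $T_K$ on, where
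\begin{equation}\label{length}
T_K+L_K\le CK^d.
\end{equation}
Thus $y^*_K$ is a trigonometric polynomial in $2\pi t/L_K$ for $t\ge T_K$. Moreover $\Phi_K$ is constant near each point of this orbit, and
\begin{equation}\label{error}
|y_K^*(t)-y(t)|\le\frac{\gamma^t-1}{\gamma-1}\cdot\frac1K\qquad(t\ge0).
\end{equation}
If \eqref{length} is not required, one can take $\Phi_K\in\mathcal L_\gamma$.
\end{theorem}

The difference between \eqref{old} and \eqref{error} is only a normalization of $K$, and our $C$ is very large. The gain is that $\Lip\Phi_K\le\gamma'$ holds together with \eqref{length}.
The order $K^d$ cannot be lowered, even in the following much wider class of approximations.

\begin{definition}
A sequence $z:\Z_{\ge0}\to Q$ is a \emph{$\delta$-chain} for $(\Phi,y(0))$ if $|z(0)-y(0)|\le\delta$ and $|z(t+1)-\Phi(z(t))|\le\delta$ for all $t$.
\end{definition}

Our $y_K^*$ is a $1/K$-chain, and the sequence constructed in \cite{NY} is a $(1+\gamma)\sqrt d/K$-chain.

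\begin{theorem}\label{T2}
For all $d\ge1$ and $\gamma>1$ there is $c>0$ such that, for each $K\in\Z_{\ge1}$, there are $\Phi\in\mathcal L_\gamma$ and $y(0)\in Q$ for which every eventually periodic $1/K$-chain has period at least $cK^d$.
\end{theorem}

We turn to almost periodic functions, that is, uniform limits on $\R$ of finite sums $\sum_kc_ke^{i\lambda_kt}$ with $\lambda_k\in\R$.
In \cite[Theorem 2]{NY}, $y$ is compared with such a function on a sequence of finite time intervals, under a summability condition on $T_K$ and $L_K$.
For generic maps, neither that condition nor the factor $\gamma^t$ in the error is needed.
Recall that the \emph{universal adding machine} is the map $t\mapsto t+1$ on $\widehat\Z:=\varprojlim\Z/n\Z$.

\begin{theorem}\label{T3}
Let $\gamma>1$ and let $\mu$ be a Borel probability measure on $Q$.
For every $\Phi$ in a dense $G_\delta$ subset of $\mathcal L_\gamma$, the following hold for all $y(0)$ in a dense $G_\delta$ subset of $Q$ of full $\mu$-measure.
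\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $\delta>0$ such that all $\delta$-chains $z$ satisfy $\sup_{t\ge0}|z(t)-y(t)|\le\varepsilon$. In particular, both for the sequences of Theorem \ref{T1} and for those of \cite{NY},
\[
\sup_{t\ge0}|y_K^*(t)-y(t)|\to0\qquad(K\to\infty).
\]
\item[(ii)] There is an almost periodic function $ap:\R\to Q$ such that
\[
|y(t)-ap(t)|\to0\qquad(t\to\infty).
\]
\item[(iii)] On the $\omega$-limit set of $y$, the map $\Phi$ is topologically conjugate to the universal adding machine. In particular $ap|_\Z$ is not periodic.
\end{itemize}
\end{theorem}

Some maps must be excluded, since the identity violates (i) and (iii) at every point.
The assumption $\gamma>1$ is also sharp for (iii): all orbits of a generic $1$-Lipschitz map converge to a fixed point \cite{DM}.

\begin{remark}
For generic \emph{continuous} maps, conclusions like those of Theorem \ref{T3} are known. See Agronsky--Bruckner--Laczkovich \cite{ABL} and D'Aniello--Darji--Steele \cite{DDS} for the limit sets, Bernardes \cite{B} for property (i), which is Akin's chain continuity \cite{A}, and Abdenur--Andersson \cite{AA} for Lebesgue almost every orbit.
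The cycles of trapping balls and the Baire argument at the end of our proof come from these works.
Their results do not apply to $\mathcal L_\gamma$, which is nowhere dense among continuous maps, and their perturbations do not respect a Lipschitz bound.

Theorem \ref{T1} is a closing lemma. The idea of spreading the cost of closing over many iterates is Pugh's \cite{P}, and the use of a tree of preimages for non-invertible maps is Wen's \cite{W} (see also \cite{RS}).
Those theorems give perturbations that are small in the stronger $C^1$ norm, but they concern $C^1$ maps under further hypotheses and state no bound on the period.
Our weight $u$ below is a variant of the adapted metrics of hyperbolic dynamics.
\end{remark}

\section{Proof of theorems}

We write $B(o,r)$ for the closed ball, and call a periodic orbit a \emph{cycle}.
Given $0<\theta<1$ and finitely many disjoint balls $B(o,r)$, their \emph{$\theta$-collapse} is the map $R:\R^d\to\R^d$ that is the identity outside the balls and satisfies
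\[
R(o+s\xi)=o+\frac{\max\{s-\theta r,0\}}{1-\theta}\,\xi\qquad(|\xi|=1,\ 0\le s\le r).
\]
It is $(1-\theta)^{-1}$-Lipschitz, moves the points of each ball radially towards the center, and sends $B(o,\theta r)$ to $o$.
To \emph{flatten} a Lipschitz map $g$ at a finite set $S$ is to replace it by $g\circ R$, where the centers are the points of $S$ and $r,\theta$ are small.
The new map agrees with $g$ on $S$ and is constant near each point of $S$. The change in the supremum norm and the increase of the Lipschitz constant are as small as we wish.

\vspace{0.5cm}
\noindent
{\it Proof of Theorem \ref{T1}.}\
The main work is the following local statement, which is used again for Theorem \ref{T3}.

\begin{lemma}\label{closing}
For $1\le\gamma<\gamma'$ there is an integer $M=M(d,\gamma,\gamma')$ with the following property.
If $f:\R^d\to\R^d$ is bounded and $\gamma$-Lipschitz, $x_0\in\R^d$ and $\delta>0$, then there is a $\gamma'$-Lipschitz map $G$ with $\|G-f\|_\infty\le\delta$ such that the set $\{G^t(x_0):t\ge0\}$ has at most $M$ points in each ball of radius $\delta$. In particular this set is finite.
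\end{lemma}

\begin{proof}
In this proof, a \emph{constant} depends only on $d,\gamma,\gamma'$.
After conjugating by a dilation, it suffices to find a $\gamma'$-Lipschitz $G$ such that $\|G-f\|_\infty$ and the number of orbit points in any unit ball are bounded by constants.
Fix $0<\eta\le1$, $\beta$ and $N\in\Z_{\ge1}$ with
\[
\gamma e^{4\eta}\le\gamma',\qquad\beta:=\gamma e^\eta,\qquad e^{\eta N}\ge2.
\]

\smallskip\noindent
{\it Step 1: a piecewise affine model.}
The hyperplanes on which a coordinate, or a difference of two coordinates, is an integer cut $\R^d$ into simplices.
Each has vertices $n_0,\dots,n_d\in\Z^d$ whose successive differences are the standard basis vectors in some order.
Mollifying $f$ at a scale $\ell$ gives $f_1$ with $\|f_1-f\|_\infty\le\gamma\ell$, $\|Df_1\|\le\gamma$ and $\|D^2f_1\|\le C_d\gamma/\ell$.
Let $q$ be a positive even integer. For each $n\in\Z^d$ choose
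\[
F(n)\in q^{-1}(n+2\Z^d)\quad\text{with}\quad|F(n)-f_1(n)|\le\sqrt d/q,
\]
and extend $F$ affinely to each simplex.
There $F(x)=Ax+b$, where the columns of $A$ are the vectors $F(n_i)-F(n_{i-1})$ in the corresponding order. So $\|A-Df_1(n_0)\|\le C_d'(\gamma/\ell+1/q)$.
Fix constants $\ell,q$ so large that this is at most $\beta-\gamma$.
Then $F$ is bounded and $\beta$-Lipschitz, and $\|F-f\|_\infty$ is bounded by a constant. On each simplex, $b\in q^{-1}\Z^d$ and $A$ belongs to the finite set
\[
\mathcal A:=\{A:\ \|A\|\le\beta,\ qA\text{ is an integer matrix},\ qA\equiv I\bmod2\}.
\]
If $H$ is a product of $k\ge1$ elements of $\mathcal A$, then $q^kH$ and $q^k(I-H)$ are integer matrices congruent to $I$ modulo $2$. Their determinants are odd, so
\begin{equation}\label{inv}
H\ \text{ and }\ I-H\ \text{ are invertible.}
\end{equation}
Fix a constant $\Gamma\ge\beta$ with $\|A^{-1}\|\le\Gamma$ for all $A\in\mathcal A$, and put $x_t:=F^t(x_0)$.

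\smallskip\noindent
{\it Step 2: short cycles.}
Let $P$ be the set of periodic points of $F$ of period at most $N$. There is a constant $q_1\in\Z_{\ge1}$ such that the following hold.
\begin{itemize}
\item[(a)] $P\subset q_1^{-1}\Z^d$.
\item[(b)] For each $a>0$ there is $\sigma>0$, depending only on $a,d,\gamma,\gamma'$, such that $\dist(x,P)\ge a$ implies $|F^k(x)-x|\ge\sigma$ for $1\le k\le N$.
\item[(c)] If $o\in P$, $|\xi|\le1/(4q_1)$ and $0\le\alpha\le1$, then
\[
F(o+\alpha\xi)-F(o)=\alpha\,(F(o+\xi)-F(o)).
\]
\end{itemize}
Indeed, let $q_1$ be a common multiple of the numbers $|\det(q^k(I-H))|$, where $H$ runs over products of $k\le N$ elements of $\mathcal A$.
Given $x$ and $k\le N$, composing the affine pieces along the orbit of $x$ gives $F^k(x)=Hx+b$ with $b\in q^{-k}\Z^d$.
The point $o:=(I-H)^{-1}b$ lies in $q_1^{-1}\Z^d$, and
\[
x-F^k(x)=(I-H)(x-o).
\]
This proves (a). It also shows that $|x-o|$, and hence $|F^k(o)-o|$, is at most a constant times $|F^k(x)-x|$.
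But $F^k(o)-o\in(q_1q^N)^{-1}\Z^d$. So if $|F^k(x)-x|$ is small enough, then $o\in P$ and $|x-o|<a$. This proves (b).
Finally, a point of $q_1^{-1}\Z^d$ has distance at least $1/(\sqrt2q_1)$ from each hyperplane of Step 1 that does not contain it. So a closed simplex containing $o+\xi$ also contains $o$, which proves (c).

\smallskip\noindent
{\it Step 3: closing away from short cycles.}
We claim that for each $a>0$ there is $\rho(a)>0$, depending only on $a,d,\gamma,\gamma'$, with the following property. If
\begin{equation}\label{return}
\dist(x_n,P)\ge a\quad\text{and}\quad|x_n-x_m|\le\rho(a)\ \text{ for some }m<n,
\end{equation}
then there are a $\gamma'$-Lipschitz $G$ and a homeomorphism $h$ such that $\|G-F\|_\infty\le3\beta$, $\|h-\mathrm{id}\|_\infty\le1$, and the $G$-orbit of $x_0$ is $\{h(x_0),\dots,h(x_n)\}$.

We shall close the orbit at the price of a factor $2$ near $p:=x_n$, and then distribute this factor over $N$ generations of preimages of $p$.
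For a $\Z^d$-invariant set $V\subset\R^d$ put
\[
V^-:=\{A^{-1}(v-b)\},\qquad V^+:=\{Av+b\}\qquad(v\in V,\ A\in\mathcal A,\ b\in q^{-1}\Z^d).
\]
Both sets are $\Z^d$-invariant. For a fixed $A$, one class of $V$ modulo $\Z^d$ produces $|\det(qA)|$ classes of $V^-$ and $q^d$ classes of $V^+$. Define
\[
V_0:=\{p,x_0\}+\Z^d,\qquad V_{k+1}:=V_k\cup V_k^-,\qquad W:=V_N\cup V_N^+.
\]
Then $F(V_N)\subset W$, and the number of classes in $W$ is at most a constant $J$.
So the distances less than $1/2$ between points of $W$ take at most $J^2$ values.
With $\sigma$ from (b), put
\[
\Lambda:=(8\Gamma^3)^N,\qquad r_*:=\min\{\sigma,1/4\},\qquad\rho(a):=\Lambda^{-2(J^2+1)}r_*.
\]
By the pigeonhole principle, one of the numbers $r=\Lambda^{-2i}r_*$ $(1\le i\le J^2+1)$ satisfies
\begin{equation}\label{gap}
v,v'\in W,\quad|v-v'|\le\Lambda^2r\quad\Longrightarrow\quad|v-v'|\le r.
\end{equation}
Note that $\rho(a)\le r$ and $\Lambda^2r\le r_*$.

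Choose $m<n$ minimizing $s_0:=|p-x_m|$. If $s_0=0$, take $G=F$ and $h=\mathrm{id}$. Otherwise $0<s_0\le r$, and we put
\[
F_0(x):=F\big(x+\max\{1-|x-p|/s_0,\,0\}\,(x_m-p)\big).
\]
Then $\Lip F_0\le2\beta$, $\|F_0-F\|_\infty\le\beta r$, and $F_0(x)=F(x)$ for $|x-p|\ge s_0$.
Also $F_0(x_t)=x_{t+1}$ for $t<n$ and $F_0(x_n)=x_{m+1}$.

By \eqref{gap}, $|v-v'|\le r$ is an equivalence relation on $W$. Call its classes \emph{clusters}. In each cluster choose a point as its \emph{center}, taking $x_0$ as the center of its own cluster. Put
\[
Z_0:=\{p\},\qquad Z_{k+1}:=\{v\in V_{k+1}:\ |F(v)-z|\le r\text{ for some }z\in Z_k\}\quad(k<N).
\]
For a center $c$, let $w(c):=\eta(N-k)$, where $k\le N$ is the least index such that $Z_k$ meets the cluster of $c$. Let $w(c):=0$ if there is no such index. Set
\[
\phi(s):=\begin{cases}1&(0\le s\le r),\\ 1-\log(s/r)/\log\Lambda&(r\le s\le\Lambda r),\\ 0&(s\ge\Lambda r).\end{cases}
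\]
Since $3\Gamma^2(s+r)\le\Lambda^{1/N}\max\{s,r\}$, we have
\begin{equation}\label{slow}
\phi(3\Gamma^2(s+r))\ge\phi(s)-1/N\qquad(s\ge0).
\end{equation}
The balls $B(c,\Lambda r)$ around the centers are disjoint. Define a continuous function $u\ge0$ by $u(x):=w(c)\phi(|x-c|)$ on $B(c,\Lambda r)$, and $u:=0$ elsewhere. We shall prove
\begin{gather}
u(F_0(x))\le u(x)+2\eta\qquad\text{for all }x,\label{uA}\\
u(F_0(x))=0\quad\text{and}\quad u(x)\ge\eta(N-1)\qquad\text{for }x\in B(p,s_0).\label{uB}
\end{gather}

For \eqref{uA} we may assume $u(F_0(x))>0$. Then there are a center $c$ with $s:=|F_0(x)-c|<\Lambda r$ and $w(c)=\eta(N-k)$, $k<N$, and a point $z\in Z_k$ in the cluster of $c$. We have
\begin{equation}\label{near}
|F(x)-z|\le\beta r+s+r\le2\Gamma(s+r).
\end{equation}
Write $F(x)=Ax+b$, using a simplex that contains $x$, and put $v:=A^{-1}(z-b)\in V_{k+1}$.
Then $|x-v|\le2\Gamma^2(s+r)$, and
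\[
|F(v)-z|\le\beta|v-x|+|F(x)-z|\le4\Gamma^3(\Lambda+1)r\le\Lambda^2r.
\]
By \eqref{gap}, $|F(v)-z|\le r$, that is, $v\in Z_{k+1}$.
So the center $c'$ of the cluster of $v$ satisfies $w(c')\ge w(c)-\eta\ge0$ and $|x-c'|\le3\Gamma^2(s+r)$. By \eqref{slow},
\[
u(x)\ge(w(c)-\eta)(\phi(s)-1/N)\ge w(c)\phi(s)-2\eta.
\]
This is \eqref{uA}.

Now let $x\in B(p,s_0)$. The center of the cluster of $p$ has weight $\eta N$ and lies within $2r$ of $x$. So \eqref{slow} with $s=0$ gives $u(x)\ge\eta(N-1)$.
Suppose that $u(F_0(x))>0$, and take $k<N$ and $z\in Z_k$ as above.
By \eqref{near}, $|F(p)-z|\le(2\beta+\Lambda+1)r\le\Lambda^2r$, and so $|F(p)-z|\le r$ by \eqref{gap}.
The definition of $Z_k$ then gives
\[
|F^{k+1}(p)-p|\le(1+\beta+\dots+\beta^k)r\le N\beta^Nr<\Lambda^2r\le\sigma.
\]
This contradicts (b), and \eqref{uB} follows.

Define $h(x):=c+e^{u(x)}(x-c)$ on each $B(c,\Lambda r)$, and $h(x):=x$ elsewhere.
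At $|x-c|=s$, this map stretches tangential directions by $e^{u(x)}$ and the radial direction by $e^{u(x)}(1+w(c)s\phi'(s))$, where
\[
1\ge1+w(c)s\phi'(s)\ge1-\frac{\eta N}{\log\Lambda}\ge1-\frac\eta2\ge e^{-\eta}\qquad(s\ne r,\Lambda r).
\]
So $h$ is a bi-Lipschitz homeomorphism preserving each $B(c,\Lambda r)$, with $h(x_0)=x_0$ and $\|h-\mathrm{id}\|_\infty\le1$.
Write $\lip g(x):=\limsup_{x'\to x}|g(x')-g(x)|/|x'-x|$. As $u$ is continuous, $\lip h(x)\le e^{u(x)}$ and $\lip h^{-1}(h(x))\le e^{\eta-u(x)}$ for every $x$.
Therefore $G:=h\circ F_0\circ h^{-1}$ satisfies
\[
\lip G(h(x))\le e^{u(F_0(x))-u(x)+\eta}\,\lip F_0(x).
\]
For $x\notin B(p,s_0)$ this is at most $\beta e^{3\eta}$, by \eqref{uA}.
For $x\in B(p,s_0)$ it is at most $2\beta e^{2\eta-\eta N}\le\beta e^{2\eta}$, by \eqref{uB}.
Hence $\Lip G\le\beta e^{3\eta}\le\gamma'$.
Finally $\|G-F\|_\infty\le1+\beta r+\beta\le3\beta$ and $G^t(x_0)=h(F_0^t(x_0))$. The claim is proved.

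\smallskip\noindent
{\it Step 4: where to close.}
Put $\theta:=1-e^{-\eta}$ and $a_i:=\theta^i/(4\beta q_1)$.
Choose a constant $\nu\in\Z_{\ge1}$ such that no union of $N$ unit balls contains $\nu$ points with mutual distances greater than $\rho(a_0)$.
Let $n$ be the first time at which \eqref{return} holds with $a=a_0$, or \eqref{return} holds with $a=a_\nu$, or $\dist(x_n,P)<a_\nu$.
The points $x_t$ with $t<n$ have mutual distances greater than $\rho(a_\nu)$.
Since $F$ is bounded, $n$ is finite. Also, the number of times $t\le n$ with $x_t$ in a given ball of radius $2$ is bounded by a constant.
In the first two cases, Step 3 therefore completes the proof.

In the third case, take a cycle $O\subset P$ with $\dist(x_n,O)<a_\nu$.
For $0\le i\le\nu$ let $t_i$ be the first time with $\dist(x_t,O)<a_i$, so that $t_0\le\dots\le t_\nu=n$.
Call $t\in\{1,\dots,n\}$ an \emph{exit time} if
\[
\dist(x_{t-1},O)<a_0\le\dist(x_t,O).
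\]
At an exit time we have $t<n$ and $\dist(x_t,O)<1/(4q_1)$, so $\dist(x_t,P)\ge a_0$ by (a).
By the minimality of $n$, the points at exit times have mutual distances greater than $\rho(a_0)$. So there are fewer than $\nu$ exit times, and some interval $(t_i,t_{i+1}]$ with $0\le i<\nu$ contains none.
For $t_i\le t\le t_{i+1}$ there is then $o_t\in O$ with $|x_t-o_t|<a_0$. By (a), consecutive points satisfy $o_{t+1}=F(o_t)$.

Let $R$ be the $\theta$-collapse of the balls $B(o,a_i)$, $o\in O$, and put $G:=F\circ R$.
Then $\Lip G\le\beta e^\eta\le\gamma'$, $\|G-F\|_\infty\le1$, and $G^t(x_0)=x_t$ for $t\le t_i$. By (c) and induction,
\[
G^t(x_0)=o_t+\alpha_t(x_t-o_t)\quad\text{with }0\le\alpha_t\le1\qquad(t_i\le t\le t_{i+1}).
\]
At $t=t_{i+1}$ this point is within $a_{i+1}=\theta a_i$ of $o_t$, so the next iterate lies on $O$, which is still a cycle of $G$.
Thus the orbit consists of at most $N$ points of $O$, and of one point within distance $1$ of $x_t$ for each $t\le t_{i+1}$. This proves the lemma.
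\end{proof}

We return to the theorem. Let $\Pi:\R^d\to Q$ be the nearest point projection, and put
\begin{equation}\label{shrink}
f:=(1-\kappa)\,\Phi\circ\Pi,\qquad\kappa:=\frac1{2K\sqrt d}.
\end{equation}
Every map within $\kappa$ of $f$ takes values in $Q$ and is within $1/K$ of $\Phi$ on $Q$.
Apply Lemma \ref{closing} with the constants $\gamma<(\gamma+\gamma')/2$, with $x_0=y(0)$ and with $\delta=\kappa/2$.
The cube is covered by $O(K^d)$ balls of radius $\delta$, so the resulting orbit $S$ has at most $CK^d$ points.
Flatten $G$ at $S$, mollify at a still smaller scale, and restrict to $Q$.
This gives a smooth $\Phi_K\in\mathcal L_{\gamma'}$ within $1/K$ of $\Phi$, which has the same orbit and is constant near each of its points.
Taking $T_K$ and $L_K$ minimal, we have $T_K+L_K=\#S$, which gives \eqref{length}.
The estimate \eqref{error} follows from $y_K^*(0)=y(0)$ and
\[
|y_K^*(t+1)-y(t+1)|\le\gamma|y_K^*(t)-y(t)|+1/K.
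\]
For the last assertion, note that $\Lip f\le\gamma_0:=\max\{1,(1-\kappa)\gamma\}<\gamma$, and repeat the construction for the same $f$ with $(\gamma_0,\gamma)$ in place of $(\gamma,\gamma')$.
\qed

\vspace{0.5cm}
\noindent
{\it Proof of Theorem \ref{T2}.}\
Let $\mathcal F$ be the set of maps $g:\R^d\to\R^d$ with $\Lip g<\gamma$ whose image lies in a compact subset of $(-1,1)^d$.
We use Kirszbraun's theorem \cite{K}: a Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same Lipschitz constant.

\begin{lemma}\label{tower}
Let $g\in\mathcal F$ have a cycle $O=\{o_0,\dots,o_{k-1}\}$ of length $k$, with $o_i=g^i(o_0)$, and let $1\le\lambda<\gamma$.
There are $\gamma_1<\gamma$ and $C_1,\delta_0>0$ with the following property.
Let $X\subset[0,1]^d$ be a finite set containing $0$, let $\pi$ be a cyclic permutation of $X$ with $\Lip\pi\le\lambda^k$, and let $0<\delta\le\delta_0$. Then
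\[
\widetilde O:=\{o_i+\delta\lambda^i\xi:\ 0\le i<k,\ \xi\in X\}\supset O
\]
is a cycle of length $k\cdot\#X$ of a map $\tilde g\in\mathcal F$ such that $\Lip\tilde g\le\gamma_1$, $\|\tilde g-g\|_\infty\le2\gamma C_1\delta$, and $\tilde g(x)=g(x)$ whenever $\dist(x,O)\ge C_1\delta$.
\end{lemma}

\begin{proof}
Fix $\gamma_1$ with $\max\{\lambda,\Lip g\}<\gamma_1<\gamma$. Put $\tilde g:=g$ where $\dist(\cdot,O)\ge C_1\delta$, and
\[
\tilde g(o_i+\delta\lambda^i\xi):=\begin{cases}o_{i+1}+\delta\lambda^{i+1}\xi&(i<k-1),\\ o_0+\delta\pi(\xi)&(i=k-1).\end{cases}
\]
This map is $\lambda$-Lipschitz on each block $o_i+\delta\lambda^iX$, and $|\tilde g-g|\le2\gamma^k\sqrt d\,\delta$ on $\widetilde O$.
Take $C_1$ large and then $\delta_0$ small, independently of $X$. Then each block has distance at least $4\gamma^k\sqrt d\,\delta/(\gamma_1-\Lip g)$ from the rest of the domain of $\tilde g$.
Hence $\tilde g$ is $\gamma_1$-Lipschitz, and we extend it to $\R^d$ by Kirszbraun's theorem.
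For small $\delta_0$ the balls $B(o_i,C_1\delta)$ are disjoint, so every point is within $C_1\delta$ of a point where $\tilde g=g$. This gives the bound on $\|\tilde g-g\|_\infty$, and $\tilde g\in\mathcal F$ after decreasing $\delta_0$.
\end{proof}

For $m\ge1$ let $X_m:=m^{-1}\{0,\dots,m-1\}^d$.
Running back and forth along the rows, list its points as $\xi_1,\xi_2,\dots$ with consecutive points at distance $1/m$.
The cyclic permutation
\[
\pi_m:\ \xi_1\to\xi_3\to\xi_5\to\cdots\to\xi_6\to\xi_4\to\xi_2\to\xi_1
\]
moves each point by at most $2/m$, so $\Lip\pi_m\le5$.

Lemma \ref{tower} with $\lambda=1$ and a two-point set $X$ doubles the length of a cycle.
Starting from the constant map $0$, we thus find $g\in\mathcal F$ with a cycle of length $k$ such that $\lambda:=5^{1/k}<\gamma$.
Apply the lemma to this cycle and $(X_m,\pi_m)$, with a small $\delta$ independent of $m$.
We obtain a $\gamma_1$-Lipschitz $\tilde g$ with a cycle $\widetilde O$ of $km^d$ points, whose mutual distances are at least $\delta/m$.
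Let $\theta:=1-\gamma_1/\gamma$, and let $R$ be the $\theta$-collapse of the balls of radius $\delta/(3m)$ around these points.
Put $\Phi:=\tilde g\circ R|_Q\in\mathcal L_\gamma$ and take $y(0)\in\widetilde O$.

The map $\Phi$ sends every point within $\theta\delta/(3m)$ of $y(t)$ to $y(t+1)$.
Take $m:=\lfloor\theta\delta K/3\rfloor$ and assume $m\ge1$.
By induction every $1/K$-chain satisfies $|z(t)-y(t)|\le1/K\le\theta\delta/(3m)$ for all $t$.
Any eventual period of $z$ is therefore a multiple of $km^d$, and $km^d\ge(\theta\delta K/6)^d$.
So $c:=(\theta\delta/6)^d$ works. If $m=0$, then $cK^d<1$ and there is nothing to prove.
\qed

\vspace{0.5cm}
\noindent
{\it Proof of Theorem \ref{T3}.}\
Replacing $\mu$ by its average with the normalized Lebesgue measure, we may assume that every set of full measure is dense in $Q$.
We first close most orbits at the same time.

\begin{lemma}\label{most}
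For $f\in\mathcal F$ and $\varepsilon>0$, there are $g\in\mathcal F$ arbitrarily close to $f$ and a finite union $O$ of cycles of $g$ such that
\begin{equation}\label{basin}
\mu\{x\in Q:\ g^t(x)\in O\text{ for some }t\ge0\}>1-\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
A \emph{flat family} for $g$ is a finite family of disjoint closed balls on each of which $g$ is constant. These constants are its \emph{values}.
A point $x$ is \emph{captured} if $g^t(x)$ lies in the interior of one of the balls for some $t\ge0$.

\smallskip\noindent
{\it Step 1: random flat balls.}
Step 1 of Lemma \ref{closing}, conjugated by a dilation, gives a piecewise affine $F\in\mathcal F$ arbitrarily close to $f$ and satisfying \eqref{inv}.
It has countable fibers and countably many periodic points. So the set $Y$ of points of $Q$ with finite $F$-orbit is countable.
Choose a finite $Y_0\subset Y$ with $\mu(Y\setminus Y_0)<\varepsilon/4$.
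Fix $\theta>0$ with $\Lip F<(1-\theta)\gamma$, put $\tau:=3^{-d}\operatorname{vol}B(0,\theta)$, and fix $n$ with $(1-\tau)^n<\varepsilon/4$.

Take a cubical grid whose walls are null for the image measures $F^t_*\mu$, $0\le t<n$.
Let $E_0$ be the set of $x\in Q$ such that $x,F(x),\dots,F^{n-1}(x)$ lie in $n$ different cubes, at distance greater than $\zeta$ from the walls.
If the mesh and then $\zeta>0$ are small enough, we have $\mu(Q\setminus(Y\cup E_0))<\varepsilon/4$.

For the cubes $\Delta$ meeting $Q$, take independent random vectors $\omega_\Delta$, uniformly distributed in $[0,3r)^d$.
Let $R$ be the $\theta$-collapse of all balls $B(o,r)\subset\Int\Delta$ with $o\in\omega_\Delta+3r\Z^d$.
Then $g:=F\circ R\in\mathcal F$, $\|g-F\|_\infty\le\gamma r$, and the balls $B(o,\theta r)$ form a flat family for $g$.
Fix $r<\zeta/4$ so small that $\|g^t-F^t\|_\infty<\zeta/2$ for all $t<n$ and all choices of the $\omega_\Delta$.

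Let $x\in E_0$ and $t<n$. The point $g^t(x)$ lies in the same cube $\Delta_t$ as $F^t(x)$, at distance greater than $2r$ from the walls, and it depends only on $\omega_{\Delta_0},\dots,\omega_{\Delta_{t-1}}$.
Given these vectors, it lies in the interior of a flat ball with probability $\tau$.
So $x$ fails to be captured with probability less than $\varepsilon/4$.
By Fubini's theorem and inner regularity, for some choice of the $\omega_\Delta$ there is a compact set $E$ of captured points with
\begin{equation}\label{E}
\mu(E\cup Y_0)>1-\varepsilon.
\end{equation}

\smallskip\noindent
{\it Step 2: capturing one more point.}
Let $g\in\mathcal F$ have a flat family, let $E$ be any compact set of captured points, and let $v\in Q$.
We claim that there is a map in $\mathcal F$ arbitrarily close to $g$, with a flat family, such that $E\cup\{v\}$ is captured and each value is either an old value or is captured.

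For a flat ball $B$, let $B^-$ be the concentric ball with radius smaller by $s$.
By compactness there is $s>0$, less than all the radii, such that under every map close enough to $g$ each point of $E$ reaches the interior of some $B^-$.
Fix $\gamma_1$ with $\max\{1,\Lip g\}<\gamma_1<\gamma$.
For small $\delta$, Lemma \ref{closing} gives a $\gamma_1$-Lipschitz $G$ with $\|G-g\|_\infty\le\delta$, such that the $G$-orbit $S$ of $v$ has at most $M$ points in each ball of radius $\delta$. Here $M$ does not depend on $\delta$.

Since $S$ is a single orbit, $G$ is at most two-to-one on $S$. Since $g$ is constant on a flat ball $B$, the set $G(B)$ lies in a ball of radius $\delta$. Hence
\[
\#(S\cap B)\le2M.
\]
So $B\setminus\Int B^-$ contains a closed concentric shell of width $s/(4M+2)$ that misses $S$.
Let $B'\supset B^-$ be the ball bounded by its inner sphere.
Let $\chi$ equal $1$ on each $B'$, decrease linearly in the radius to $0$ across each shell, and vanish elsewhere. Put $g':=\chi g+(1-\chi)G$. Then
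\[
\|g'-g\|_\infty\le\delta,\qquad\Lip g'\le\gamma_1+(4M+2)\delta/s,
\]
so $g'\in\mathcal F$ for small $\delta$. The balls $B'$ form a flat family with the old values, and $E$ is still captured.

The $g'$-orbit of $v$ follows its $G$-orbit until it enters the interior of some $B'$. If this happens, $v$ is captured.
If not, the finite set $S$ is the $g'$-orbit of $v$ and misses all the $B'$.
In that case flatten $g'$ at $S$, using balls disjoint from the $B'$, and add the new flat balls to the family.
All points of $S$, including $v$ and the new values, are then captured. The claim follows.

\smallskip\noindent
{\it Step 3: conclusion.}
Apply Step 2 in turn to the points of $Y_0$ and to the values of the family of Step 1. Each time, add to $E$ the treated point and the new values.
After finitely many steps, the set in \eqref{E} and all values are captured.
Every value now reaches a value in positive time, so the finitely many values have finite orbits.
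Every captured point reaches a value, and \eqref{basin} follows.
\end{proof}

For $\Phi\in\mathcal L_\gamma$ and $j\ge1$, let $U_j(\Phi)$ be the set of $x\in Q$ for which there are $T\ge0$, a positive multiple $\ell$ of $j$, and disjoint closed balls $B_i\subset Q$ $(i\in\Z/\ell\Z)$ of diameter less than $1/j$ such that
\begin{equation}\label{trap}
\Phi(B_i)\subset\Int B_{i+1}\quad\text{for all }i,\qquad\Phi^T(x)\in\Int B_T.
\end{equation}
This is an open condition on $(\Phi,x)$. So $U_j(\Phi)$ is open in $Q$ and, by inner regularity,
\[
\mathcal U_{j,\varepsilon}:=\{\Phi\in\mathcal L_\gamma:\ \mu(U_j(\Phi))>1-\varepsilon\}
\]
is open in $\mathcal L_\gamma$.

We show that it is dense. By \eqref{shrink}, restrictions of maps in $\mathcal F$ are dense in $\mathcal L_\gamma$, so we may start with $g$ and $O$ as in Lemma \ref{most}.
Treat the cycles in $O$ one after another. By Lemma \ref{tower}, double the length $k$ until $5^{1/k}<\gamma$, and then use $(X_j,\pi_j)$ to make the length a multiple of $j$.
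Finally flatten the map at all the resulting cycles.

Each of these operations is an arbitrarily small perturbation within $\mathcal F$. It changes the map only in an arbitrarily small neighborhood of the current set $O$, and the new union of cycles contains $O$.
A point that reaches $O$ has a finite orbit, which meets a sufficiently small neighborhood of $O$ only in $O$. For such a neighborhood, the point still reaches $O$ after the operation.
By continuity of $\mu$ along increasing unions, we can therefore keep the strict inequality \eqref{basin} at each operation.
For the final map, small balls around the points of a cycle satisfy \eqref{trap} for every $x$ that reaches this cycle. So its restriction to $Q$ belongs to $\mathcal U_{j,\varepsilon}$.

By Baire's theorem, $\bigcap_{j,m\ge1}\mathcal U_{j,1/m}$ is a dense $G_\delta$ set.
For $\Phi$ in this set, $\bigcap_jU_j(\Phi)$ is a $G_\delta$ set of full measure, and hence is dense.
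Take $y(0)$ in it, and for each $j$ let $T^{(j)}$, $\ell_j$ and $B_i^j$ be as in \eqref{trap}.

For (i), fix $j>1/\varepsilon$.
If $\delta$ is small, every $\delta$-chain $z$ stays within $1/j$ of $y$ up to time $T^{(j)}$, and lies in $B^j_{T^{(j)}}$ at that time.
For small $\delta$, the $\delta$-neighborhood of $\Phi(B_i^j)$ also lies in $B_{i+1}^j$ for every $i$.
So $z(t)$ and $y(t)$ both lie in $B_t^j$ for all $t\ge T^{(j)}$. This proves (i).

For $t\in\widehat\Z$, let $B_t^j$ be the ball indexed by $t$ modulo $\ell_j$.
Any finitely many of the balls $B_t^j$ $(j\ge1)$ contain a common point $y(t')$, where $t'$ is a large integer with the same residues as $t$. Hence
\[
\{ap(t)\}:=\bigcap_{j\ge1}B_t^j
\]
defines a continuous map $ap:\widehat\Z\to Q$. It satisfies $\Phi(ap(t))=ap(t+1)$, and $|y(t)-ap(t)|\le1/j$ for integers $t\ge T^{(j)}$.
On $\Z$ it is within $1/j$ of the periodic sequence of the centers of the $B_t^j$.
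So the piecewise linear interpolation of $ap|_\Z$ is a uniform limit of continuous periodic functions on $\R$, and thus of trigonometric polynomials. This proves (ii).

Finally, if $ap(t)=ap(t')$ with $t,t'\in\widehat\Z$, the disjointness of the balls gives $t\equiv t'$ modulo $\ell_j$, and hence modulo $j$, for every $j$. So $t=t'$, and $ap$ is a homeomorphism of $\widehat\Z$ onto its image.
This image is the $\omega$-limit set of $y$, by (ii) and because every tail of $\Z_{\ge0}$ is dense in $\widehat\Z$. This proves (iii).
\qed

\begin{remark}
The constant in \eqref{length} given by our proof grows very rapidly as $\gamma'\downarrow\gamma$.
We do not know whether \eqref{length}, or any bound polynomial in $K$, can be achieved with $\gamma'=\gamma$.
\end{remark}

\end{document}
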